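\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\hK}{\mathcal{K}}
\newcommand{\hR}{\mathcal{R}}
\newcommand{\hE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Learning Model Soup with the Fewest Model Loads:
Optimal Rates under Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Rates for Learned Soups under Bounded Memory}
\institute{}
\maketitle

\begin{abstract}
A learned model soup combines $K$ fine-tuned models with coefficients trained
on validation data. MEHL-Soup~\cite{li2024} saves memory by loading $b$ models
and taking $J$ stochastic gradients in each of $T$ rounds. Its bound on the
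squared gradient norm is $O(KJ/(b\sqrt T))$. In this paper, we determine the
best possible dimension-free rate under the same assumptions. It is
$\Theta(K/(bT)+1/\sqrt{TJ})$. The upper bound needs only a gradient
accumulator. The lower bound, our main result, holds for all randomized
algorithms with bounded memory. They may see full weight-space gradients,
compress the models arbitrarily, and have room for $99\%$ of them. For losses
that are smooth on the whole weight space, we further show that compression
does help, and by how much. A memory of $q$ bits per model weight multiplies
the term $K/(bT)$ by $2^{-q}$, and this is optimal up to a factor polynomial
in $q$.
\end{abstract}

\section{Introduction}

A hyperparameter search leaves behind many fine-tuned copies of one network.
Model soups~\cite{wortsman2022} merge their weights into one model, and learned
soups choose the mixing coefficients by minimizing a validation loss. The
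obstacle is that the $K$ models rarely fit in fast memory together.

Li et al.~\cite{li2024} address this with MEHL-Soup and its layer-wise version
MEHL-Soup+. Each of $T$ rounds loads $b$ models and updates their coefficients
by $J$ stochastic gradient steps. Let $\beta$ be the smoothness constant,
$\sigma^2$ the gradient variance, and $\Delta$ the initial loss gap. For the
learning rate $1/\sqrt T$, their Theorem~3 bounds the smallest expected squared
gradient norm by
\begin{equation}\label{eq:source}
\frac{2K\Delta}{b\sqrt T}+\frac{\beta J\sigma^2K}{b\sqrt T}.
\end{equation}
They interpret the factor $K/b$ as a trade-off between memory and speed. An
upper bound cannot tell whether this trade-off is real. Another algorithm might
cache useful combinations of models, or keep quantized copies of all of them,
and so avoid most loads.

In this paper, we find the trade-off for all algorithms, counting memory in
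bits. Our contributions are as follows.
\begin{itemize}
\item Under the assumptions of~\cite{li2024}, \textbf{A}ccumulated
\textbf{G}radient Soup (AG-Soup) improves~\eqref{eq:source} to
$O\big(K\beta\Delta/(bT)+\sigma\sqrt{\beta\Delta/(TJ)}\big)$
(Theorem~\ref{thm:upper}). The noise term is free of $K/b$ and decreases with
$J$. The number of loads needed for gradient norm $\epsilon$ falls from
$O(K^2/(b\epsilon^4))$ to $O(K/\epsilon^2)$.
\item This rate is optimal whenever the memory and the loaded batch together
hold at most a fixed fraction, less than one, of the models
(Theorem~\ref{thm:lower}). We make no assumption on what the memory contains.
\item Under smoothness and bounded variance on the whole weight space,
\textbf{Q}uantized \textbf{C}ache Soup (QC-Soup) halves the load term with each
additional bit per weight. We prove that this exponent is optimal
(Theorem~\ref{thm:bits}).
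\end{itemize}

\section{Related Work}

\noindent\textbf{Block Coordinate Methods.}
Dang and Lan~\cite{dang2015} analyze stochastic block methods for nonconvex
problems. If each round takes one step on a random block with a mini-batch of
size $J$, the usual descent argument gives a noise term
$\sigma\sqrt{K\beta\Delta/(bTJ)}$. Stich and Karimireddy~\cite{stich2020} show
that delays, and compression with error feedback, affect only the lower-order
term of SGD. Theorem~\ref{thm:upper} adapts their argument, which builds on
perturbed iterates~\cite{mania2017}. What we add there is a way to keep the
feedback for models that are not in memory. QC-Soup uses the anchor correction
of SVRG~\cite{johnson2013}, which De Sa et al.~\cite{desa2018} combined with
low-precision arithmetic.

\noindent\textbf{Oracle Lower Bounds.}
Finding an $\epsilon$-stationary point takes $\Omega(\beta\Delta/\epsilon^2)$
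exact gradients~\cite{carmon2020} and
$\Omega(\beta\Delta\sigma^2/\epsilon^4)$ stochastic
gradients~\cite{arjevani2023}. We use the randomly rotated chains of the former
work and the Bernoulli noise of the latter. The sample terms of our lower
bounds are theirs, and we rederive them only for completeness. Xia and
Yuan~\cite{xia2026}, and Zhang et al.~\cite{zhang2026} on Euclidean balls, show
that the costs of dimension and accuracy multiply for function-value oracles.
The construction in~\cite{xia2026} is the closest to ours, as it also reveals a
new direction only near a moving center. Those bounds rest on each answer being
a scalar. Our oracle returns full gradients, and the factor $K$ comes from
memory.

\noindent\textbf{Memory Lower Bounds.}
Marsden et al.~\cite{marsden2022} and later work, including Menart et
al.~\cite{menart2026}, trade memory against gradient queries in nonsmooth convex
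optimization. Chakraborty et al.~\cite{chakraborty2018} bound the probes needed
for matrix--vector products with little extra storage. We borrow from these
areas the idea that many successful runs from one memory state describe a
random matrix too well. We know of no earlier lower bound on model loads for
learned soups.

\noindent\textbf{Preliminary.}
The models $\theta_1,\dots,\theta_K\in\bR^D$ have $L$ layers and mean
$\bar\theta$, and $D\ge KL$. As in~\cite{li2024}, the \emph{soup} with
coefficients $\alpha\in\bR^{KL}$ is
\[
\theta(\alpha)=\bar\theta+P\alpha,\qquad
(P\alpha)^{(l)}=\sum_{k=1}^K\alpha_k^{(l)}
\big(\theta_k^{(l)}-\bar\theta^{(l)}\big).
\]
Taking $L=1$ gives one coefficient per model. A validation sample $\xi$ has a
differentiable loss $\ell(\theta;\xi)$. We write
$F(\theta)=\bE\ell(\theta;\xi)$, with $\nabla F=\bE\nabla\ell$, and
$\hL(\alpha)=F(\theta(\alpha))$. Throughout,
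\[
\hL(0)-\inf\hL\le\Delta,\qquad 1\le b\le K,\qquad
\tau=\lceil K/b\rceil,\qquad N=TJ.
\]
Matrix norms are operator norms. The letters $c,C$ denote positive constants,
which are absolute unless they carry a subscript $\delta$ or $q$.

\section{Methodology}

We first give the two algorithms (Sects.~\ref{sec:ag} and~\ref{sec:qc}). We
then define the class of competing algorithms (Sect.~\ref{sec:model}) and state
the rates (Sect.~\ref{sec:rates}).

\subsection{Accumulating Gradients in Weight Space}\label{sec:ag}

Backpropagation yields $\nabla\ell\in\bR^D$, and the gradient in $\alpha$ is
$P^\top\nabla\ell$. MEHL-Soup uses the entries for the loaded models and drops
the others. AG-Soup (Algorithm~\ref{alg:ag}) keeps the running sum $G$ of the
weight-space gradients. When a model is loaded, one inner product per layer
recovers all the updates it has missed. Besides the loaded models, only
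$\bar\theta$, the soup, $G$ and $\alpha$ are stored.

\begin{algorithm}[t]
\caption{AG-Soup.}\label{alg:ag}
\KwIn{$\bar\theta$, a partition $\hK_0,\dots,\hK_{\tau-1}$ of the models into
groups of size at most $b$, budgets $T$ and $J$, learning rate $\eta$}
$\alpha\gets0$, $\theta\gets\bar\theta$, $G\gets0$\;
\For{$t=0,\dots,T-1$}{
 $G\gets G+g_t$, where $g_t$ is the mean of $J$ stochastic gradients at
 $\theta$\;
 load the models in $\hK_{t\bmod\tau}$\;
 \For{each loaded model $k$ and each layer $l$}{
  $a\gets-\eta\langle G^{(l)},\theta_k^{(l)}-\bar\theta^{(l)}\rangle$\;
  $\theta^{(l)}\gets\theta^{(l)}
   +(a-\alpha_k^{(l)})(\theta_k^{(l)}-\bar\theta^{(l)})$, then
  $\alpha_k^{(l)}\gets a$\;
 }
}
\Return $\alpha_t$, the value of $\alpha$ at the start of a uniformly random
round $t$.
\end{algorithm}

\subsection{Caching Quantized Models}\label{sec:qc}

Suppose that the memory holds an approximation $\hat P$ of $P$. QC-Soup starts
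at $\alpha=0$ and works in epochs. An epoch begins with coefficients $\alpha_0$
and their exact soup $\theta_0$. It averages $H$ stochastic gradients at
$\theta_0$ into $\bar g$, and computes $(P-\hat P)^\top\bar g$ in one pass over
the models. It then takes $H$ steps without loading anything:
\begin{equation}\label{eq:qc}
\alpha_{j+1}=\alpha_j-\eta\Big[\hat P^\top\nabla\ell
\big(\theta_0+\hat P(\alpha_j-\alpha_0);\xi_j\big)
+(P-\hat P)^\top\bar g\Big].
\end{equation}
A second pass forms $\theta(\alpha_H)$ for the next epoch. The output is drawn
uniformly from the iterates $\alpha_0,\dots,\alpha_{H-1}$ of all epochs.

\subsection{Algorithms with Bounded Memory}\label{sec:model}

An \emph{$S$-bit procedure} knows all numerical parameters and has free access
to a random seed and a round counter. Its initial state is an $S$-bit string
that may depend arbitrarily on the models and the seed. In each of $T$ rounds
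it may perform the following operations, adaptively and in any order:
\begin{itemize}
\item at most $b$ \emph{loads}, each returning a model of its choice;
\item at most $J$ \emph{queries}, each returning $\ell(\theta;\xi)$ and
$\nabla\ell(\theta;\xi)$ exactly, for a weight vector $\theta$ of its choice and
a fresh sample $\xi$.
\end{itemize}
Queried weights have finite precision. They lie on a grid $\nu\bZ^D$, where the
procedure fixes any $\nu>0$ in advance. Computation and scratch space within a
round are unlimited, subject only to measurability, but just $S$ bits pass to
the next round. The last round ends with an output $\hat\alpha\in\bR^{KL}$.

A model is \emph{$w$-bit} if its entries lie in $\{0,\dots,2^w-1\}$. A common
scale and shift can be absorbed in the loss. Thus $S=mDw$ is the space taken by
$m$ such models.

\subsection{Convergence Analysis}\label{sec:rates}

We begin with the two assumptions of~\cite{li2024}.

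\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla\hL$ is $\beta$-Lipschitz on $\bR^{KL}$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
$\bE\|P^\top\nabla\ell(\theta(\alpha);\xi)-\nabla\hL(\alpha)\|^2\le\sigma^2$
for all $\alpha$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:var}, Algorithm~\ref{alg:ag} with
$\eta=\min\{1/(2\beta\tau),\sqrt{\Delta J/(\beta\sigma^2T)}\}$ satisfies
\[
\frac1T\sum_{t=0}^{T-1}\bE\|\nabla\hL(\alpha_t)\|^2
\le\frac{8\lceil K/b\rceil\beta\Delta}{T}
+8\sigma\sqrt{\frac{\beta\Delta}{TJ}}.
\]
\end{theorem}

We also have $\|\nabla\hL(0)\|^2\le2\beta\Delta$. Hence either AG-Soup or the
uniform soup has expected squared gradient norm at most $16\hR$, where
\[
\hR=\min\Big\{\beta\Delta,\ \frac{K\beta\Delta}{bT}
+\sigma\sqrt{\frac{\beta\Delta}{N}}\Big\}.
\]

\begin{theorem}\label{thm:lower}
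Fix $\delta\in(0,1)$. Let $w\ge1$ and $m\ge0$, with $m+b\le(1-\delta)K$.
Suppose that $KL\ge C_\delta(\beta\Delta/\hR)^2\log(2N)$ and that every layer has
$K+d$ weights, where $d\ge C_\delta(KL+N)$. For every $mDw$-bit procedure, there
are $w$-bit models and a loss satisfying Assumptions~\ref{as:smooth}
and~\ref{as:var} such that
\[
\bP\big(\|\nabla\hL(\hat\alpha)\|^2\ge c_\delta\hR\big)\ge\tfrac12.
\]
\end{theorem}

The condition on $KL$ covers both a fixed number of deep models and many models
with $L=1$. The theorem shows that room for $0.99K$ models saves at most a
constant factor in loads over room for a constant number of models.

Assumptions~\ref{as:smooth} and~\ref{as:var} say nothing about weights that are
not soups. The proof of Theorem~\ref{thm:lower} uses this freedom: its loss is
continuously differentiable, but varies rapidly away from the soups. The
following stronger assumption excludes such losses. Its first condition only
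fixes the scale of the weights.

\begin{assumption}[Weight-space regularity]\label{as:weight}
$\|P\|\le1$, $\nabla F$ is $\beta$-Lipschitz on $\bR^D$, and
$\bE\|\nabla\ell(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.
\end{assumption}

\begin{theorem}\label{thm:bits}
Let $L=1$ and allow real-valued models. Let $q\ge1$ be an integer,
$b\le K/(4q)$ and $T\ge4\tau$. Define
\[
\hR_q=\min\Big\{\beta\Delta,\ 2^{-q}\,\frac{K\beta\Delta}{bT}
+\frac{\beta\Delta}{N}+\sigma\sqrt{\frac{\beta\Delta}{N}}\Big\}.
\]
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:weight}, an output with
$\bE\|\nabla\hL(\hat\alpha)\|^2\le C\hR_q$ can be found using a cache of
$(q-1)KD$ bits and a constant number of working vectors. It is given by QC-Soup
if $\hR_q<\beta\Delta$, and by $\hat\alpha=0$ otherwise.
\item[(b)] Let $K\ge C_q(\beta\Delta/\hR_q)^2\log(2N)$ and $D\ge C_qK$. For every
$qKD$-bit procedure, some instance satisfying Assumption~\ref{as:weight} has
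$\|\nabla\hL(\hat\alpha)\|^2\ge c\,q^{-4}\hR_q$ with probability at least $1/2$.
This holds even if arbitrary real vectors may be queried.
\end{enumerate}
\end{theorem}

The upper bounds above use exact arithmetic. They also hold in the bit model of
the lower bounds.

\begin{proposition}\label{prop:finite}
Let $\Gamma\ge2$ be an upper bound on $D,N,\beta^{\pm1},\Delta^{\pm1}$ and
$\sigma$. On $w$-bit models, AG-Soup can be run as an
$O(D(w+\log\Gamma))$-bit procedure. If $\Gamma$ also bounds $\|\bar\theta\|$ and
$\|\nabla F(\bar\theta)\|$, QC-Soup can be run with
$(q-1)KD+O(D\log\Gamma)$ bits. In each case the stated error bound holds, up to
an absolute factor, with probability at least $3/4$.
\end{proposition}

So AG-Soup belongs to the class in Theorem~\ref{thm:lower} once
$w\ge\log\Gamma$ and $m\ge C$. Likewise, QC-Soup belongs to the class in
Theorem~\ref{thm:bits}(b) once $K\ge C\log\Gamma$. Table~\ref{tab:rates}
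compares the rates, and all proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering
\caption{Squared gradient norm under Assumptions~\ref{as:smooth}
and~\ref{as:var}, up to constants and for $\beta=\Delta=\sigma=1$. The last
column counts the loads for gradient norm $\epsilon$ with the best $J$.}
\label{tab:rates}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcc}
\toprule
Method & Rate & Loads\\
\midrule
MEHL-Soup(+)~\cite{li2024} & $\tau J/\sqrt T$ & $K\tau/\epsilon^4$\\
Mini-batch block descent (cf.~\cite{dang2015})
 & $\tau/T+\sqrt{\tau/(TJ)}$ & $K/\epsilon^2$\\
AG-Soup (Theorem~\ref{thm:upper}) & $\tau/T+1/\sqrt{TJ}$ & $K/\epsilon^2$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $\tau/T+1/\sqrt{TJ}$ & $K/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined the optimal dimension-free rate for learning a soup under bounded
memory. Limited memory does not affect the leading stochastic term, but it
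forces $\Theta(K\beta\Delta/\epsilon^2)$ model loads. With weight-space
regularity, $q$ bits per weight reduce the load term by $2^{-q}$ and essentially
no further. These are worst-case results, and we report no experiments. The
lower bounds need many coefficients, and we have not optimized their dependence
on $\delta$ or the factor $q^{-4}$. The cache in Theorem~\ref{thm:bits}(a) comes
from a covering argument, and we do not claim that it can be computed
efficiently.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $P^\top g_t=\nabla_t+\varepsilon_t$ with $\nabla_t=\nabla\hL(\alpha_t)$.
The $\varepsilon_t$ are martingale differences with
$\bE\|\varepsilon_t\|^2\le v:=\sigma^2/J$. Let
$a_t=-\eta\sum_{s<t}P^\top g_s$ and $X=\sum_{t<T}\bE\|\nabla_t\|^2$.

Fix $t$. On the coordinates of group $i$, the vector $\alpha_t$ agrees with
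$a_{t_i}$ for a deterministic time $t_i\in[t-\tau+1,t]$. On these coordinates,
$\alpha_t-a_t=\eta\sum_{s=t_i}^{t-1}(\nabla_s+\varepsilon_s)$. Apply
Cauchy--Schwarz to the gradients and orthogonality to the noise. Summing over
the groups and over $t$ gives
\begin{equation}\label{eq:lag}
\sum_{t<T}\bE\|\alpha_t-a_t\|^2\le2\eta^2(\tau-1)^2X+2\eta^2(\tau-1)vT.
\end{equation}
By smoothness,
$\langle\nabla\hL(a_t),\nabla_t\rangle
\ge\frac12\|\nabla_t\|^2-\frac{\beta^2}2\|\alpha_t-a_t\|^2$. Therefore
\[
\bE\hL(a_{t+1})\le\bE\hL(a_t)-\frac\eta2(1-\beta\eta)\bE\|\nabla_t\|^2
+\frac{\eta\beta^2}2\bE\|\alpha_t-a_t\|^2+\frac{\beta\eta^2v}2.
\]
Summing over $t$ and using~\eqref{eq:lag}, we obtain
\[
\frac\eta2\big(1-\beta\eta-2\beta^2\eta^2(\tau-1)^2\big)X
\le\Delta+\frac{\beta\eta^2vT}2\big(1+2\beta\eta(\tau-1)\big).
\]
Since $\beta\eta\le1/(2\tau)$, the bracket on the left is at least $1/2$ and the
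one on the right is at most $2$. So $X/T\le4\Delta/(\eta T)+4\beta\eta v$.
Substituting $\eta=\min\{1/(2\beta\tau),\sqrt{\Delta/(\beta vT)}\}$ gives
\begin{equation}\label{eq:generalv}
X/T\le8\tau\beta\Delta/T+8\sqrt{\beta\Delta v/T},
\end{equation}
which is the claim. \qed

\subsection{The Hard Function}\label{app:hard}

The lower bounds use a path $z_0,z_1,\dots$ whose next edge is visible only
near the current vertex. We will show that forming the soup at each new vertex
takes many loads.

Fix an integer $M\ge1$, a number $r\in(0,1/100]$, and orthonormal vectors
$u_1,\dots,u_M\in\bR^n$. Put $z_i=\sum_{j\le i}u_j$ and $\omega=r/(40\sqrt M)$.
For $x\in\bR^n$, write $x_j=\langle x,u_j\rangle$, and set $x_0=1$. Define $h$ by
\[
h(0)=0,\qquad h'(t)=\big(\min\{2(t-\omega),\,t+r,\,1\}\big)_+.
\]
Fix smooth nondecreasing functions $\Psi,\Phi:\bR\to[0,1]$ that equal $1$ on
$[\frac34,\infty)$. We require $\Psi=0$ on $(-\infty,\frac14]$, $\Phi=0$ on
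$(-\infty,-\frac34]$, and $\Phi'=1$ on $[-\frac14,\frac14]$. Fix also a smooth
$\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
With $R=C_1\sqrt M$, let
\begin{align*}
V_i(x)&=\tfrac12\|x\|^2-\zeta(\|x\|/R)\sum_{j\le i}
 \big[h(x_j)+r\Psi(x_j)\Phi(x_{j-1})\big],\\
B_j(x)&=\frac{r^2}4\Big(1-\frac{\|x-z_{j-1}-ru_j\|^2}{4r^2}\Big)_+^2,
\qquad f=V_M-\sum_{j\le M}B_j.
\end{align*}
The bump $B_j$ is supported within distance $3r$ of $z_{j-1}$, so the supports
are disjoint. Its gradient has norm at most $r/2$ and is $\frac12$-Lipschitz.
Call $x$ \emph{$i$-quiet} if $\|x\|>2R$, or if $x_j<\omega$ for all $j>i$.

\begin{lemma}\label{lem:hard}
For a large enough absolute constant $C_1\ge2$, the following hold.
\begin{enumerate}
\item[(a)] $\nabla V_M$ and $\nabla f$ are $C$-Lipschitz, and
$f(0)-\inf f\le3rM$.
\item[(b)] Near an $i$-quiet point, $V_M=V_i$ and $B_j=0$ for all $j\ge i+2$.
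\item[(c)] Every $(M-1)$-quiet point satisfies $\|\nabla f(x)\|\ge r/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Upsilon$ be the sum in $V_M$. Each term has a bounded, Lipschitz
gradient, and each $x_j$ occurs in at most two terms. So $\nabla\Upsilon$ is
$C$-Lipschitz and $\|\nabla\Upsilon\|\le C\sqrt M$. Moreover,
$0\le\Upsilon\le3\sqrt MR$ when $\|x\|\le2R$. The first two derivatives of the
cutoff are $O(1/R)$ and $O(1/R^2)$. By the product rule, the gradient of
$\zeta(\|x\|/R)\Upsilon(x)$ is $C$-Lipschitz and has norm at most $C'\sqrt M$,
with constants independent of $C_1$. We take $C_1=C'+2$, so that
\begin{equation}\label{eq:far}
\|\nabla f(x)\|\ge1\quad\text{whenever }\|x\|\ge R.
\end{equation}
Let $\varphi(t)=t^2/2-h(t)$. Then $\varphi'(t)=t$ for $t\le\omega$, and
$\varphi'(t)=\max\{2\omega-t,-r,t-1\}$ for $t\ge\omega$. It follows that
$\varphi\ge-r$. Hence $f\ge\sum_j\varphi(x_j)-rM-r^2/4\ge-3rM$, while $f(0)\le0$.

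(b) This is clear if $\|x\|>2R$. Otherwise, $h$ and $\Psi$ vanish near $x_j$ for
$j>i$. For $j\ge i+2$, we have $x_{j-1}<\omega$, so $\|x-z_{j-1}\|>3r$.

(c) By~\eqref{eq:far}, we may assume $\|x\|<R$ and $x_M<\omega$. Suppose that
$\|\nabla f(x)\|<r/20$. Then $\|\nabla V_M(x)\|<0.55r$. With
$[t]=\min\{|t|,|t-1|\}$, the formula for $\varphi'$ gives
\begin{equation}\label{eq:phi}
\varphi'(t)\le2\omega-\min\{[t],r\}\quad(t\le1),\qquad
\varphi'(t)=[t]\quad(t\ge1).
\end{equation}
The derivative along $u_j$ is
\[
\partial_jV_M=\varphi'(x_j)-r\Psi'(x_j)\Phi(x_{j-1})-r\Psi(x_{j+1})\Phi'(x_j),
\]
where the last term is absent for $j=M$. The two subtracted terms are
nonnegative, and vanish if $x_j\ge1$. So
$\min\{[x_j],r\}\le|\partial_jV_M|+2\omega<r$, and the minimum equals $[x_j]$.
Orthogonally to all the $u_j$, the vectors $\nabla V_M(x)$ and $x$ agree. Thus
some $v=\sum_jv_ju_j$ with $v_j\in\{0,1\}$ satisfies
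\[
\|x-v\|\le\|\nabla V_M(x)\|+2\omega\sqrt M<0.6r.
\]
Here $v_M=0$. If $v_j=0$ and $v_{j+1}=1$ for some $j$, then
$\partial_jV_M\le2\omega-r\le-0.95r$, which is impossible. So $v=z_{j-1}$ for
some $j\le M$.

Let $y=x-z_{j-1}$. At $x$, all the subtracted terms above vanish, as do all
bumps other than $B_j$. With
$a=\frac14\big(1-\|y-ru_j\|^2/(4r^2)\big)_+\le\frac14$, we get
\[
\partial_kf=\varphi'(x_k)+ay_k\quad(k\ne j),\qquad
\partial_jf\le2\omega-\tfrac34|y_j|-ar.
\]
By~\eqref{eq:phi}, $|\partial_kf|\ge\frac34|y_k|-2\omega$ for every $k$.
Orthogonally to all the $u_k$, the gradient agrees with $(1+a)y$. Hence
$\frac34\|y\|\le r/20+2\omega\sqrt M=r/10$. This gives
$\|y-ru_j\|^2\le2r^2$ and $a\ge1/8$. But then
$\partial_jf\le r/20-r/8<-r/20$, a contradiction. \qed
\end{proof}

We need two facts about a uniform unit vector $u$ in a subspace of dimension
$n'\le n$. The first is the cap bound
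$\bP(\langle x,u\rangle\ge\omega)\le e^{-n'\omega^2/(2\|x\|^2)}$
\cite{ball1997}. For the second, let $\Pi$ project onto $k\le n'-2$ dimensions of
that subspace. Then, for every $a$ and every $\rho>0$,
\begin{equation}\label{eq:ball}
\bP(\|\Pi u-a\|\le\rho)\le(en\rho^2/k)^{k/2}.
\end{equation}
Indeed, the density of $\Pi u$ is at most
$\pi^{-k/2}\Gamma(\frac{n'}2)/\Gamma(\frac{n'-k}2)\le(n/(2\pi))^{k/2}$, and a
$k$-dimensional ball of radius $\rho$ has volume at most
$(2\pi e\rho^2/k)^{k/2}$.

\subsection{From the Hard Function to Soups}\label{app:embed}

\noindent\textbf{Embedding.}
Let layer $l$ of model $k$ be $(e_k,Q^{(l)}e_k)$, where $Q^{(l)}$ is a
$d\times K$ matrix. Write layer $l$ of a weight vector as
$(\lambda^{(l)},y^{(l)})$. The soups are exactly the vectors with
$\one^\top\lambda^{(l)}=1$ and $y^{(l)}=Q^{(l)}\lambda^{(l)}$ for all $l$.

Put $n=(K-1)L$. Let the columns of $E\in\bR^{KL\times n}$ be an orthonormal
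basis of the vectors that sum to zero in each layer. For a large absolute
constant $C_2\ge1$, set
\[
\Lambda=\frac{\Delta}{3rM},\qquad s^2=\frac{C_2\Lambda}{\beta},\qquad
x(\theta)=\frac{E^\top\lambda}{s}.
\]
At the soup $\theta(\alpha)$, we have $x=E^\top\alpha/s$ and
$\lambda=\one/K+sEx$. Every instance below has
$\hL(\alpha)=\Lambda f(E^\top\alpha/s)$. By Lemma~\ref{lem:hard}, $\hL$ is
$\beta$-smooth and has gap at most $\Delta$. Moreover,
\begin{equation}\label{eq:value}
E^\top\hat\alpha/s\text{ is $(M-1)$-quiet}\quad\Longrightarrow\quad
\|\nabla\hL(\hat\alpha)\|^2\ge\frac{r\beta\Delta}{1200\,C_2M}.
\end{equation}

\noindent\textbf{Ideal runs.}
Draw the orthonormal frame $u_1,\dots,u_M$ uniformly, independently of $Q$, the
seed and the samples. We may assume that each round makes exactly $J$ queries.
For each instance we define an \emph{ideal run}, in which the procedure receives
answers from truncated losses. Each query, and the output, has a \emph{level}
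$i\le M-1$. The levels do not depend on the frame, and an item of level $i$
depends on the frame only through $u_1,\dots,u_i$.

Given these vectors, each $u_j$ with $j>i$ is uniform on a sphere in a subspace
of dimension $n-i$. Apply the cap bound with $\|x\|\le2R$, and take a union bound
over at most $(N+1)M$ events. We find that if
\begin{equation}\label{eq:dim}
n\ge Cr^{-2}M^2\log(2NM),
\end{equation}
then, with probability at least $7/8$, the point $x$ of every query and of the
output is quiet at its level.

In each case we show that, with probability at least $1/2$, the real run equals
the ideal run and its output is quiet. Averaging then gives a fixed instance on
which the bound in~\eqref{eq:value} holds with probability at least $1/2$. We
always have $M\le4N$.

\noindent\textbf{The sample instance.}
This step follows~\cite{arjevani2023}. Take $Q=0$, $r=1/100$,
$M=\min\{4N,\lceil\sqrt{\beta\Delta N}/\sigma\rceil\}$ and $p=M/(4N)$. For
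$\xi\sim\mathrm{Bernoulli}(p)$, let
\[
\ell(\theta;\xi)=\Lambda\Big(V_M-\frac\xi p\sum_{j\le M}B_j\Big)(x(\theta)).
\]
The gradient variance is zero if $p=1$. Otherwise it is at most
$(\Lambda/s)^2r^2/(4p)\le\beta\Delta N/M^2\le\sigma^2$. So
Assumptions~\ref{as:smooth}, \ref{as:var} and~\ref{as:weight} all hold.

The level is the number of earlier samples equal to $1$. It reaches $M$ with
probability at most $Np/M=1/4$, and in that case we abandon the run. At level
$i$, the ideal run answers with
$\Lambda(V_i-\frac\xi p\sum_{j\le i+1}B_j)$, which involves $u_{i+1}$ only if
$\xi=1$. By Lemma~\ref{lem:hard}(b), this is the real answer at quiet queries.
So, under~\eqref{eq:dim}, the bound in~\eqref{eq:value} holds with probability at
least $5/8$. Here
\begin{equation}\label{eq:sample}
\frac{\beta\Delta}M\ge\frac18\min\Big\{\beta\Delta,\
\frac{\beta\Delta}N+\sigma\sqrt{\frac{\beta\Delta}N}\Big\}.
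\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose first that $\sigma\sqrt{\beta\Delta/N}\ge K\beta\Delta/(bT)$.
Then~\eqref{eq:sample} gives $\beta\Delta/M\ge\hR/16$. The hypothesis on $KL$
implies~\eqref{eq:dim}, and the sample instance proves the theorem. From now on,
assume the opposite inequality.

\noindent\textbf{The instance.}
Divide the rounds into \emph{phases} of $1+\lfloor\delta K/(2b)\rfloor$ rounds,
the last possibly shorter. A phase loads at most $\bar b=b+\delta K/2$ models.
Let $M-1$ be the number of phases. Then $M\le2+2bT/(\delta K)$, so
$\beta\Delta/M\ge\delta\hR/8$. Choose $r\le1/100$, depending only on $\delta$,
such that $(72er^2/\delta)^{\delta/16}\le1/4$. For large $C_\delta$,
condition~\eqref{eq:dim} holds and $\delta KL\ge100M$.

Draw the entries of $Q=(Q^{(1)},\dots,Q^{(L)})$ independently and uniformly from
$\{0,\dots,2^w-1\}$. The soups form a closed set. The grid points that are not
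soups form a second closed set, disjoint from the first. Hence there is a smooth
function $\chi$ that equals $1$ near the first set and $0$ near the second. Take
the noiseless loss $\ell(\theta)=\Lambda\chi(\theta)f(x(\theta))$.

Phase $i$ has level $i$. In it, the ideal run answers a soup with the value and
gradient of $\Lambda(V_i-\sum_{j\le i}B_j)(x(\theta))$, and answers any other
query with zeros. Say that phase $i$ \emph{hits} if it queries a soup with
$\|x-z_i\|\le3r$. If all queries are quiet and no phase hits, then the real and
ideal runs coincide, by Lemma~\ref{lem:hard}(b) and the support of $B_{i+1}$. So
it suffices to show that each ideal phase hits with probability at most
$1/(8M)$.

\noindent\textbf{Replaying a phase.}
Fix $i$, the seed and $u_1,\dots,u_{i-1}$. The state at the start of phase $i$ is
now a function of $Q$. For a set $\hK$ of at most $\bar b$ models, call the phase
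\emph{successful} if it hits and the set of models it loads is $\hK$. Let
$\pi_\hK(Q)$ be the probability of this over $u_i$. With $\kappa=4^{-KL}$, we
claim that
\begin{equation}\label{eq:claim}
\bP_Q\big(\pi_\hK(Q)\ge2\kappa\big)\le\kappa.
\end{equation}
The claim gives $\bE\pi_\hK\le3\kappa$. The phase then hits with probability at
most $3\cdot2^K\kappa\le1/(8M)$, as required.

To prove~\eqref{eq:claim}, draw independent copies $u^1,\dots,u^{KL}$ of $u_i$.
Replay the phase once for each copy, always from the same state. Let
$Y_a^{(l)}\subseteq\bR^K$ be the span of the vectors $\lambda^{(l)}$ of all soups
queried in the successful replays among the first $a$. Put
\[
c_a=\sum_{l=1}^L\big(K-\dim Y_a^{(l)}\big),\qquad
\hE=\{c_{KL}<\delta KL/4\}.
\]
The sequence $c_a$ is nonincreasing, and $c_0=KL$.

\noindent\textbf{Frequent success makes $\hE$ likely.}
Suppose that $\pi_\hK(Q)\ge2\kappa$ and $c_a\ge\delta KL/4$. Let $W$ be the set
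of points $x$ of those soups that have $\lambda^{(l)}\in Y_a^{(l)}$ for all $l$.
It is empty or an affine subspace of $\bR^n$ of codimension $c_a$. In the second
case, choose a subspace of dimension $k=\lceil\delta KL/8\rceil$ orthogonal both
to the directions of $W$ and to $u_1,\dots,u_{i-1}$. Projecting onto it and
using~\eqref{eq:ball} gives
\[
\bP\big(\operatorname{dist}(z_{i-1}+u^{a+1},W)\le3r\big)
\le(72er^2/\delta)^{\delta KL/16}\le\kappa.
\]
So in both cases, with conditional probability at least $\kappa$, replay $a+1$
is successful and queries a soup whose point $x$ lies outside $W$. Then
$c_{a+1}<c_a$. Iterating gives $\bP(\hE\mid Q)\ge\kappa^{KL}$.

\noindent\textbf{On $\hE$, the matrices have a short description.}
Fix $u^1,\dots,u^{KL}$. Any $Q$ for which $\hE$ occurs can be recovered from the
following data:
\begin{enumerate}
\item the starting state, which takes at most $mLdw+K^2Lw$ bits;
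\item the models in $\hK$, which take at most $\bar bLdw$ bits;
\item for each replay, whether it is successful and which of its queries are
soups, which takes at most $(N+1)KL$ bits;
\item $c_{KL}$ further columns of the matrices $Q^{(l)}$, which take at most
$\delta KLdw/4$ bits.
\end{enumerate}
Indeed, items 1--3 suffice to simulate the successful replays. Each soup queried
there contains both $\lambda^{(l)}$ and $Q^{(l)}\lambda^{(l)}$. This determines
$Y_{KL}^{(l)}$ and the restriction of $Q^{(l)}$ to it. Extend $Y_{KL}^{(l)}$ to
$\bR^K$ by adding standard basis vectors greedily, and let item~4 list their
images.

There are $2^{KLdw}$ equally likely values of $Q$, and
$m+\bar b\le(1-\delta/2)K$. Therefore
\[
\bP(\hE)\le2^{-KL(\delta dw/4-Kw-N-1)}\le\kappa^{KL+1},
\]
where we used $d\ge C_\delta(KL+N)$. The previous step gives
$\bP(\hE)\ge\kappa^{KL}\,\bP_Q(\pi_\hK\ge2\kappa)$, so~\eqref{eq:claim} follows.
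Finally,~\eqref{eq:value} and $\beta\Delta/M\ge\delta\hR/8$ give the theorem.
\qed

\subsection{Proof of Theorem~\ref{thm:bits}(a)}\label{app:qc}

Assume $\hR_q<\beta\Delta$. Then $\sigma^2/N\le\sigma\sqrt{\beta\Delta/N}$. Put
$\gamma=\min\{1,6\cdot2^{-q}\}$. If $\gamma<1$, the volume bound gives a
$\gamma$-net of the operator-norm unit ball with at most
$(3/\gamma)^{KD}=2^{(q-1)KD}$ elements. If $\gamma=1$, use the net $\{0\}$. So
the cache can hold a matrix $\hat P$ with $\|\hat P\|\le1$ and
$\|P-\hat P\|\le\gamma$. Choose
\[
\eta=\min\Big\{\frac1{2\beta},\frac1{8\gamma\beta\tau J},
\sqrt{\frac{\Delta}{\beta\sigma^2N}}\Big\},\qquad
H=J\min\Big\{\Big\lfloor\frac1{8\gamma\beta\eta J}\Big\rfloor,
\Big\lfloor\frac T4\Big\rfloor\Big\}.
\]
Then $H\ge\tau J$, $\gamma\beta\eta H\le1/8$ and $1/H\le16\beta\eta+8/N$. An
epoch takes at most $4H/J$ rounds. We run $\lfloor N/(4H)\rfloor$ epochs, which
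contain at least $N/8$ steps.

Consider one epoch, and let $\hat\theta_j=\theta_0+\hat P(\alpha_j-\alpha_0)$.
The bracket in~\eqref{eq:qc} has the form
\begin{equation}\label{eq:direction}
\hat P^\top\big(\nabla F(\hat\theta_j)+\varepsilon_j\big)
+(P-\hat P)^\top\big(\nabla F(\theta_0)+\bar\varepsilon\big)+\iota_j.
\end{equation}
Here $\varepsilon_j$ is conditionally centered with variance at most $\sigma^2$,
and $\bE\|\bar\varepsilon\|^2\le\sigma^2/H$. The term $\iota_j$ is zero in exact
arithmetic. For Proposition~\ref{prop:finite}, we allow any error with
$\|\iota_j\|\le\iota:=\sqrt{\beta\Delta/N}$.

Let $\mu_j$ be the conditional mean of~\eqref{eq:direction}. Its conditional
variance is at most $v=2\sigma^2+2\iota^2$. Apart from the contributions of
$\bar\varepsilon$ and $\iota_j$, the difference $\mu_j-\nabla\hL(\alpha_j)$ equals
\[
(\hat P-P)^\top\big(\nabla F(\hat\theta_j)-\nabla F(\theta_0)\big)
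+P^\top\big(\nabla F(\hat\theta_j)-\nabla F(\theta(\alpha_j))\big).
\]
This has norm at most $2\gamma\beta\|\alpha_j-\alpha_0\|$. Let
$X=\sum_{j<H}\bE\|\mu_j\|^2$. Then
$\bE\|\alpha_j-\alpha_0\|^2\le2\eta^2H(X+v)$, and so
\begin{align*}
\sum_{j<H}\bE\|\mu_j-\nabla\hL(\alpha_j)\|^2
&\le16(\gamma\beta\eta H)^2(X+v)+4\sigma^2+4H\iota^2\\
&\le X/4+2\beta\eta Hv+4\sigma^2+4H\iota^2.
\end{align*}
Smoothness and $\beta\eta\le1/2$ give
\begin{align*}
\bE\hL(\alpha_{j+1})\le{}&\bE\hL(\alpha_j)
-\tfrac\eta2\bE\|\nabla\hL(\alpha_j)\|^2-\tfrac\eta4\bE\|\mu_j\|^2\\
&+\tfrac\eta2\bE\|\mu_j-\nabla\hL(\alpha_j)\|^2+\tfrac12\beta\eta^2v.
\end{align*}
Sum over the steps of all epochs. The average over these steps satisfies
\begin{equation}\label{eq:qcfinal}
\operatorname{avg}\bE\big[\|\nabla\hL(\alpha_j)\|^2+\tfrac14\|\mu_j\|^2\big]
\le\frac{16\Delta}{\eta N}+3\beta\eta v+\frac{4\sigma^2}H+4\iota^2.
\end{equation}
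By the choice of $\eta$, we have $\beta\eta\sigma^2\le\sigma\sqrt{\beta\Delta/N}$
and
\[
\frac{\Delta}{\eta N}\le\frac{2\beta\Delta}N+\frac{8\gamma\tau\beta\Delta}T
+\sigma\sqrt{\frac{\beta\Delta}N}.
\]
Together with the bound on $1/H$, this makes~\eqref{eq:qcfinal} at most
$C\hR_q$. \qed

\subsection{Proof of Theorem~\ref{thm:bits}(b)}

Suppose first that
$\beta\Delta/N+\sigma\sqrt{\beta\Delta/N}\ge2^{-q}K\beta\Delta/(bT)$. Then the
sample instance has $\beta\Delta/M\ge\hR_q/16$, satisfies~\eqref{eq:dim}, and
proves the claim. From now on, assume the opposite inequality.

\noindent\textbf{The instance.}
Put $\bar b=\lfloor K/(4q)\rfloor$ and use phases of $\lfloor\bar b/b\rfloor$
rounds. Let $M-1$ be their number, so that $M\le10qbT/K$. Set
\[
\rho=(eK/\bar b)^{-5/2},\qquad \kappa=(eK/\bar b)^{-2\bar b},\qquad
r=2^{-q-5}\rho/30.
\]
Since $4q\le K/\bar b\le8q$, we have $r\beta\Delta/M\ge cq^{-7/2}\hR_q$. Also
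$M\le20q\beta\Delta/\hR_q$. For large $C_q$, condition~\eqref{eq:dim} holds,
$M\le\bar b$, $\log_2N\le K$, and $d=D-K\ge(q+8)K$.

Let $Q$ have independent Gaussian entries with mean $0$ and variance $1/d$. Since
$d\ge K$, we have $\bP(\|Q\|>3)\le e^{-d/2}\le1/8$ \cite{davidson2001}. Let
$y_j=Q(\one/K+sEz_j)$, and define the noiseless loss
\begin{equation}\label{eq:robust}
\ell(\lambda,y)=\Lambda\Big[V_M(x)-\sum_{j\le M}B_j(x)\,
\zeta\Big(\frac{\|y-y_{j-1}\|}{9rs}\Big)\Big].
\end{equation}

Suppose that $\|Q\|\le3$. A soup with $x$ in the support of $B_j$ has
$\|y-y_{j-1}\|\le9rs$. Hence $\hL(\alpha)=\Lambda f(E^\top\alpha/s)$. In the
variables $(x,y/s)$, each product in the sum has a $C$-Lipschitz gradient. This
is because $B_j=O(r^2)$ and $\nabla B_j=O(r)$, while the first two derivatives of
the other factor are $O(1/r)$ and $O(1/r^2)$. The supports are disjoint, so
$\ell$ is $\beta/16$-smooth for large $C_2$. Finally, $\|P\|\le4$. Dividing all
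weights by $4$ therefore gives Assumption~\ref{as:weight}. We continue in the
undivided coordinates.

In phase $i$, the ideal run uses~\eqref{eq:robust} with $V_i$ in place of $V_M$
and the sum restricted to $j\le i$. This loss depends only on $u_1,\dots,u_i$ and
$y_0,\dots,y_{i-1}$. Say that the phase \emph{hits} if some query has
$\|y-y_i\|\le18rs$. As before, the real and ideal runs agree if all queries are
quiet and no phase hits.

Fix $i$, the seed and $u_1,\dots,u_{i-1}$, and define success and $\pi_\hK(Q)$ as
before. It suffices to prove~\eqref{eq:claim} for the present $\kappa$. Indeed,
there are at most $(eK/\bar b)^{\bar b}$ sets $\hK$, so each phase then hits with
probability at most $3\cdot10^{-\bar b}\le1/(8M)$. A hit, a point that is not
quiet, and the event $\|Q\|>3$ then have total probability at most $3/8$.

\noindent\textbf{Replaying a phase.}
Use $k=K-3\bar b$ replays, with independent copies $u^1,\dots,u^k$ of $u_i$. Let
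\[
Y_a=\operatorname{span}\big(\one;\ e_j,\,j\in\hK;\ Eu_1,\dots,Eu_{i-1};\
Eu^1,\dots,Eu^{a-1}\big).
\]
This subspace of $\bR^K$ has codimension at least $\bar b$. By~\eqref{eq:ball},
the conditional probability that $\operatorname{dist}(Eu^a,Y_a)\le\rho$ is at
most $(eK\rho^2/\bar b)^{\bar b/2}=\kappa$. Let $\hE$ be the event that all
replays are successful and all these distances exceed $\rho$. If
$\pi_\hK(Q)\ge2\kappa$, then $\bP(\hE\mid Q)\ge\kappa^k$.

To bound $\bP(\hE)$ from above, fix $u^1,\dots,u^k$ whose distances all exceed
$\rho$. Fix one of the $2^{qKD}$ states, and select one query index in each
replay. Simulate the replays from this state, abandoning any that loads a model
outside $\hK$. The selected queries are then functions of the restriction of $Q$
to $Y_1$.

The selected query in replay $a$ hits only if $QEu^a$ lies in a ball of radius
$18r$ determined by that restriction. Condition on the restriction of $Q$ to
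$Y_a$, which determines this ball and the outcomes of the earlier replays. Then
$QEu^a$ is an isotropic Gaussian vector with variance at least $\rho^2/d$ in each
coordinate. Its density is at most $(d/(2\pi\rho^2))^{d/2}$. So it lies in the
ball with probability at most $(18\sqrt e\,r/\rho)^d\le2^{-(q+5)d}$. A union
bound over states and query indices gives
\[
\bP(\hE)\le2^{qKD}N^k2^{-(q+5)dk}.
\]
We have $qK/k\le q+3$ and $D/d\le1+1/(q+3)$, so $qKD\le(q+4)dk$. Also
$\kappa\ge e^{-2K}$. Hence
\[
\bP(\hE)\le(N2^{-d})^k\le\kappa^{2k}\le\kappa^{k+1}.
\]
Comparing the two bounds on $\bP(\hE)$ proves~\eqref{eq:claim}, and the theorem
follows from~\eqref{eq:value}. The grid was not used. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

\noindent\textbf{AG-Soup.}
Put $\Gamma'=2^w\Gamma$ and tune $\eta$ to $v=\sigma^2/J+\beta\Delta/T$. For an
integer $U$, round each entry of $U\eta g_t$ to an adjacent integer,
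independently and without bias. Let $G$ be the sum of these integer vectors, and
take the new coefficients from $-P^\top G/U$. Rounding adds at most
$\|P\|^2D/(U\eta)^2$ to the variance in Sect.~\ref{app:upper}. Since
$\|P\|\le2^w\sqrt{KD}$, some $U=\Gamma'^{O(1)}$ makes this at most
$\beta\Delta/T$. So~\eqref{eq:generalv} gives the same rate.

The matrix $KP$ has integer entries. Hence the coefficients are multiples of
$1/(UK)$, and the soups lie exactly on the grid with $\nu=1/(UK^2)$. The vector
$G$ may be large, but it is used only through the integer vector
$KP^\top G=-UKa_t$. We have $\bE\|a_t\|^2\le2\eta^2T(X+v)\le\Gamma^{O(1)}$. By
Markov's inequality, there is an integer $U'=\Gamma'^{O(1)}$ such that, with
probability at least $7/8$, all entries of $UKa_t$ lie in $(-U',U')$ for all $t$.
On that event it suffices to store $G$ modulo $2U'$, and the whole state takes
$O(D\log\Gamma')$ bits. A second use of Markov's inequality bounds the error by
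eight times its mean, and both events hold with probability at least $3/4$.

\noindent\textbf{QC-Soup.}
Round every query, every iterate and every stored working vector to a grid of
spacing $\nu$. Each epoch recomputes its anchor soup from the stored
coefficients. So only $\Gamma^{O(1)}$ roundings affect any one step. Each changes
that step's direction by at most $\Gamma^{O(1)}\nu$, since $\nabla F$ is
Lipschitz and the sampling noise at a rounded query still has variance at most
$\sigma^2$. For a suitable $\nu=\Gamma^{-O(1)}$, the directions therefore have the
form~\eqref{eq:direction} with $\|\iota_j\|\le\iota$, and~\eqref{eq:qcfinal}
holds.

The bound on $\mu_j$ in~\eqref{eq:qcfinal} gives every iterate a second moment of
at most $\Gamma^{O(1)}$. The same holds for the other stored vectors, because
$\|\theta_k\|\le\Gamma+1$ and
$\|\nabla F(\theta)\|\le\Gamma+\beta\|\theta-\bar\theta\|$. So, with probability
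at least $7/8$, every stored entry fits in $O(\log\Gamma)$ bits. Markov's
inequality for the error completes the proof. \qed

\end{document}
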